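\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\conv}{conv}

\title{Universal Redundancy of Recovery Regimes:\\
A Short Proof from a Single Event}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recovery risk measure with finitely many regimes is the largest of several
capital requirements, some of which may never matter. For regimes given by
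power-divergence optimized certainty equivalents (OCEs) on an atomless
probability space, Pl\"uckebaum and Weber showed that a convex-hull condition in
the plane decides which regimes are universally redundant. We give a short proof
of their theorem from the definition of the OCE. It rests on one identity: the
OCE of an arbitrarily large payoff on a fixed event tends to a constant multiple
of the divergence scale. The argument treats all powers $p\geq1$ at once and
uses neither dual representations of risk measures nor rare-event asymptotics.
It also removes atomlessness. The theorem holds as soon as one event has
probability strictly between zero and one, and hence in finite-scenario models.
\end{abstract}

\noindent\emph{Keywords:} Recovery risk measures, Optimized certainty
equivalents, Power divergences, Redundancy

\section{Introduction}

The creditors of a firm care both about whether it defaults and about how much
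of their claims is paid if it does. Recovery risk measures \cite{MWW} address
the second concern by testing the assets against several fractions of the
liabilities, each with its own risk measure. Such a fraction, together with its
risk measure, is called a recovery regime. The overall capital requirement is
the maximum over the regimes.

A regime is universally redundant if deleting it never changes this maximum.
Pl\"uckebaum and Weber \cite{PW} study this property for optimized certainty
equivalents (OCEs). Their main result \cite[Theorem~3.2.7]{PW} concerns power
divergences with a common exponent $p\geq1$, where regime $k$ is described by a
recovery level $r_k$ and a divergence scale $\theta_k$. On an atomless space, a
regime is universally redundant exactly when its point $q_k=(\theta_k,1-r_k)$ is
componentwise at least as large as some convex combination of the other points.
The substantial part is necessity: a linear functional $h\theta+a(1-r)$ that
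separates one point from the others has to be turned into a financial position
at which that regime alone attains the maximum.

Our contribution is a simpler way to do this. Fix any event $A$ with
$0<\PP(A)<1$, and write $S_\theta$ for the OCE with scale $\theta$. A change of
variables in the definition of $S_\theta$ shows that
\[
  S_\theta(t\one_{A^c})\longrightarrow H\theta \qquad (t\to\infty),
\]
where $H>0$ does not depend on $\theta$. A constant liability $c\geq0$ adds
$c(1-r)$ to this value. Since a separating functional can be rescaled, the value
of $H$ is irrelevant, and choosing $c$ is all that remains. The event is never
adjusted, so the probability space may have atoms. Sufficiency follows from
concavity.

Section~\ref{sec:setting} contains the definitions, and
Section~\ref{sec:proof} the proof. Section~\ref{sec:example} applies the result
to a finite-scenario example. The appendix checks a textbook conjugacy formula
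by hand.

\subsection{Related Literature}

Recovery risk measures are due to Munari, Weber, and Wilhelmy \cite{MWW}. The
closest work is \cite{PW}, which contains the theorem and the only earlier proof
known to us. There, sufficiency is derived from the minimal penalty functions of
the regimes. Necessity \cite[Appendix~A.4]{PW} is split into three cases: $h=0$;
$h>0$ with $p=1$; and $h>0$ with $p>1$. In the last two, a loss and a liability
of order $t$ are placed on events of probability $e^{-th}$ and
$(p(p-1)ht)^{-1/(p-1)}$, respectively. For $p>1$, the dual problem is then
reduced by the conditional Jensen inequality, a uniform limit of the rescaled
penalties is established, and the limiting problem is solved. From \cite{PW} we
keep the separation step and the idea of recovering the separating functional as
a limit along two-valued positions. Lemma~\ref{lem:limit} replaces the three
cases and the asymptotic analysis.

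A second line of work concerns the OCE itself, which goes back to Ben-Tal and
Teboulle \cite{BT86,BT07}. Changing the divergence scale is a dilation in the
sense of Barrieu and El Karoui \cite{BEK}, that is,
$S_\theta(W)=\theta S_1(W/\theta)$. Lemma~\ref{lem:concave} is a standard
property of such families, and we prove it only for completeness.

The limit in Lemma~\ref{lem:limit} also has precedents. Up to sign conventions,
it is the concentration function that Kupper and Zapata \cite{KZ} attach to a
monetary risk measure. Its value is the divergence of $\PP(\,\cdot\mid A)$ from
$\PP$. The lemma is thus an elementary two-valued counterpart of a formula of
\v{C}ern\'y, Ruf, and Schweizer \cite[Proposition~3.2]{CRS}, which identifies
the divergence of a pricing measure with the largest divergence utility
available at zero cost. Our proof does not rely on these results.

\section{Power-Divergence Recovery Risk Measures}
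\label{sec:setting}

We adopt the setting of \cite{PW}. Positions are elements of
$L^\infty=L^\infty(\Omega,\mathcal F,\PP)$, and liabilities are elements of the
nonnegative cone $L^\infty_+$.

\subsection{Power-Divergence Certainty Equivalents}

An exponent $p\geq1$ is fixed throughout. The Cressie--Read generator \cite{CR}
is the function on $[0,\infty)$ given by
\[
  \phi_1(z)=z\log z-z+1,
  \qquad
  \phi_p(z)=\frac{z^p-pz+p-1}{p(p-1)}\quad(p>1),
\]
where $0\log0=0$. It is continuous, convex, and nonnegative, it grows
superlinearly, and it satisfies $\phi_p(1)=0$ and $\phi_p(0)=1/p$.

\begin{definition}
For a scale $\theta>0$, the \emph{power-divergence utility} and its \emph{OCE}
are
\begin{align}
  u_\theta(x)&:=\inf_{z\geq0}\{zx+\theta\phi_p(z)\}, && x\in\R,
  \label{eq:u}\\
  S_\theta(W)&:=\sup_{m\in\R}\{m+\E[u_\theta(W-m)]\}, && W\in L^\infty.
  \label{eq:S}
\end{align}
The corresponding risk measure is $-S_\theta$.
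\end{definition}

Superlinear growth makes $u_\theta$ finite, and the choice $z=1$ gives
$u_\theta(x)\leq x$. Hence $S_\theta$ is finite. Shifting $m$ shows that
$S_\theta(W+c)=S_\theta(W)+c$ for $c\in\R$. Finally, a closed proper convex
function equals its biconjugate \cite[Theorem~12.2]{Roc}, so \eqref{eq:u} is
inverted by
\begin{equation}
\label{eq:conj}
  \sup_{x\in\R}\{u_\theta(x)-zx\}=\theta\phi_p(z),\qquad z\geq0.
\end{equation}
Appendix~\ref{app:conj} gives a direct verification.

\subsection{Recovery Regimes and Redundancy}

Let $l\geq1$. Regime $k\in\{1,\ldots,l+1\}$ consists of a recovery level
$r_k\in[0,1]$ and a scale $\theta_k>0$; no ordering of these parameters is
assumed. Put
\[
  s_k:=1-r_k,\qquad q_k:=(\theta_k,s_k),\qquad
  R_{k,Y}(X):=-S_{\theta_k}(X+s_kY).
\]
The Recovery OCE of a net asset value $X\in L^\infty$ with liabilities
$Y\in L^\infty_+$ is $\max_kR_{k,Y}(X)$.

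\begin{definition}
Regime $j$ is \emph{universally redundant} if
\[
  R_{j,Y}(X)\leq\max_{k\neq j}R_{k,Y}(X)
  \qquad\text{for all }X\in L^\infty,\ Y\in L^\infty_+.
\]
It is \emph{uniquely active} at any pair $(X,Y)$ that violates this inequality.
\end{definition}

\section{Scale Dependence and Redundancy of Recovery Regimes}
\label{sec:proof}

We first show that the OCE is always concave in the scale, and that it becomes
linear in the scale for large two-valued positions. Each of these two facts then
gives one direction of the theorem.

\subsection{Concavity and a Linear Limit}

\begin{lemma}[Joint concavity]
\label{lem:concave}
The map $(\theta,W)\mapsto S_\theta(W)$ is concave on
$(0,\infty)\times L^\infty$ and nondecreasing in both arguments.
\end{lemma}

\begin{proof}
By \eqref{eq:u}, $(\theta,x)\mapsto u_\theta(x)$ is an infimum of linear
functions with nonnegative coefficients. Therefore $m+\E[u_\theta(W-m)]$ is
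jointly concave in $(\theta,W,m)$ and nondecreasing in $\theta$ and $W$. Taking
the supremum over one variable of a jointly concave function preserves concavity
in the others, and it also preserves monotonicity.
\end{proof}

\begin{lemma}[Linear limit]
\label{lem:limit}
Let $A$ be an event with $\pi:=\PP(A)\in(0,1)$, and put
\[
  H:=\pi\phi_p(1/\pi)+(1-\pi)\phi_p(0)\in(0,\infty).
\]
Then $\lim_{t\to\infty}S_\theta(t\one_{A^c})=H\theta$ for every $\theta>0$.
\end{lemma}

\begin{proof}
By monotonicity, the limit is the supremum over $t\in\R$. As $(m,t)$ ranges over
$\R^2$, so does $(x,y):=(-m,t-m)$. Hence
\begin{align*}
  \sup_{t}S_\theta(t\one_{A^c})
  &=\sup_{m,t}\{m+\pi u_\theta(-m)+(1-\pi)u_\theta(t-m)\}\\
  &=\pi\sup_x\{u_\theta(x)-x/\pi\}+(1-\pi)\sup_y u_\theta(y).
\end{align*}
This equals $H\theta$ by \eqref{eq:conj} with $z=1/\pi$ and $z=0$.
\end{proof}

\subsection{The Convex-Hull Criterion}

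Every atomless space satisfies the hypothesis of the next theorem, which
therefore contains \cite[Theorem~3.2.7]{PW}.

\begin{theorem}[Characterization of universal redundancy]
\label{thm:main}
Suppose that some event $A$ satisfies $0<\PP(A)<1$. Then, for every $p\geq1$ and
every $j\in\{1,\ldots,l+1\}$, these three conditions are equivalent:
\begin{enumerate}
  \item[\textup{(i)}] regime $j$ is universally redundant;
  \item[\textup{(ii)}] $q_j\in C:=\conv\{q_k:k\neq j\}+\R^2_+$;
  \item[\textup{(iii)}] for some nonnegative weights $(\xi_k)_{k\neq j}$ with
  sum one,
  \[
    \theta_j\geq\sum_{k\neq j}\xi_k\theta_k
    \qquad\text{and}\qquad
    r_j\leq\sum_{k\neq j}\xi_kr_k.
  \]
\end{enumerate}
\end{theorem}

\begin{proof}
The last inequality in (iii) says that $s_j\geq\sum_{k\neq j}\xi_ks_k$, so (iii)
is (ii) written in coordinates.

Assume (iii), and let $X\in L^\infty$ and $Y\in L^\infty_+$. Then
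$X+s_jY\geq\sum_{k\neq j}\xi_k(X+s_kY)$, and Lemma~\ref{lem:concave} gives
\[
  S_{\theta_j}(X+s_jY)
  \geq\sum_{k\neq j}\xi_kS_{\theta_k}(X+s_kY)
  \geq\min_{k\neq j}S_{\theta_k}(X+s_kY).
\]
Changing signs yields (i).

Now assume that (ii) fails. The convex set $C$ is closed, being the sum of a
compact set and a closed set, so a line separates it strictly from $q_j$. Thus
there are $h,a\in\R$ with $h\theta_j+as_j<h\theta+as$ for all $(\theta,s)\in C$.
Since $C+\R^2_+=C$, we have $h,a\geq0$. The finitely many strict inequalities at
the points $q_k$, $k\neq j$, survive a small increase of $h$, so in these we may
take $h>0$. Multiply them by $H/h$, with $H$ from Lemma~\ref{lem:limit}, and put
$c:=aH/h\geq0$. This gives
\begin{equation}
\label{eq:sep}
  H\theta_j+cs_j<H\theta_k+cs_k,\qquad k\neq j.
\end{equation}
For the constant liability $Y=c$, Lemma~\ref{lem:limit} shows that, for every
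$k$,
\begin{equation}
\label{eq:risklimit}
  R_{k,c}(t\one_{A^c})=-S_{\theta_k}(t\one_{A^c})-cs_k
  \longrightarrow-(H\theta_k+cs_k)\qquad(t\to\infty).
\end{equation}
By \eqref{eq:sep}, regime $j$ is uniquely active at $(t\one_{A^c},c)$ for large
$t$. Hence (i) fails.
\end{proof}

\begin{remark}
The proof gives some further information.
\begin{enumerate}
  \item[(a)] \emph{The hypothesis is sharp.} If every event has probability zero
  or one, all positions are constant and $S_\theta(W)=W$. For two regimes with
  $r_1<r_2$ and $\theta_1<\theta_2$, the first then satisfies (i) but not (iii).

  \item[(b)] \emph{On an atomless space, one liability suffices.} If (ii) fails,
  we may perturb the separating vector so that both $h$ and $a$ are positive.
  The constant $H$ equals $-\log\pi$ for $p=1$ and $(\pi^{1-p}-1)/(p(p-1))$ for
  $p>1$, so it takes every positive value as $\pi$ ranges over $(0,1)$. Choosing
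  $A$ with $H=h/a$ gives $c=1$. A regime that is never uniquely active for $Y=1$
  is therefore universally redundant.

  \item[(c)] \emph{The power form is inessential.} Replace $\phi_p$ by a lower
  semicontinuous convex function $\phi:[0,\infty)\to[0,\infty]$ with $\phi(1)=0$
  and $0<\pi\phi(1/\pi)+(1-\pi)\phi(0)<\infty$. The utility may now take the
  value $-\infty$. It is still nondecreasing with $u_\theta(0)=0$ and
  $u_\theta(x)\leq x$, so
  $\operatorname{ess\,inf}W\leq S_\theta(W)\leq\E[W]$. Formula \eqref{eq:conj}
  holds by biconjugation, and the proofs of both lemmas and of the theorem are
  unchanged. This covers, for example, the exponents $0<p<1$.
\end{enumerate}
\end{remark}

\section{Numerical Example: Redundancy in a Finite-Scenario Model}
\label{sec:example}

The study in \cite[Section~5.3]{PW} uses four entropic regimes ($p=1$) in a
model with $1{,}000$ scenarios. The second regime is removed there because it
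satisfies (iii). The other three are kept, but the atomless theorem does not say
whether one of them could also be removed on this finite space.
Theorem~\ref{thm:main} does. Take any nonempty proper set $A$ of scenarios and
the liability $c=\kappa H$. By \eqref{eq:risklimit}, a regime that uniquely
minimizes $\theta_k+\kappa s_k$ is uniquely active for large $t$. The rounded
values of $\theta_k+\kappa s_k$ are as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
$(r_k,\theta_k)$ & $(0.80,1/21)$ & $(0.85,1/16)$ & $(0.90,1/13)$ & $(1,1/8)$\\
\midrule
$\kappa=0$   & \textbf{0.0476} & 0.0625 & 0.0769 & 0.1250\\
$\kappa=0.4$ & 0.1276 & 0.1225 & \textbf{0.1169} & 0.1250\\
$\kappa=1$   & 0.2476 & 0.2125 & 0.1769 & \textbf{0.1250}\\
\bottomrule
\end{tabular}
\end{center}
Thus none of the three retained regimes is universally redundant on the scenario
space. This is a statement about all positions on that space, including those
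that the portfolios of the study cannot attain.

\section{Conclusions}

The convex-hull criterion of Pl\"uckebaum and Weber follows from two elementary
properties of the OCE. Joint concavity and monotonicity give sufficiency, and a
limit that is linear in the scale gives necessity. Because the second step needs
only one event and a constant liability, the criterion is exact on every
nontrivial probability space, including the finite ones used in portfolio
optimization.

\appendix
\section{Direct Proof of the Conjugacy Formula}
\label{app:conj}

\begin{proof}[Proof of \eqref{eq:conj}]
The inequality ``$\leq$'' is immediate from \eqref{eq:u}. For $z>0$, put
$x_z:=-\theta\phi_p'(z)$. The convex function $w\mapsto wx_z+\theta\phi_p(w)$ is
stationary, and hence minimal, at $w=z$. Thus
$u_\theta(x_z)=zx_z+\theta\phi_p(z)$, which gives equality for $z>0$. For
$0<z<1$ we have $x_z\geq0$, because $\phi_p$ is convex with its minimum at $1$.
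Consequently $\sup_xu_\theta(x)\geq u_\theta(x_z)\geq\theta\phi_p(z)$, and
letting $z\downarrow0$ gives equality for $z=0$.
\end{proof}

\end{document}
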